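# An Impossibility Theorem for Fair Generalized Linear Models, and Its Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

For a binary outcome with unequal base rates, no imperfect score can be calibrated within groups and also have equalized expected outcomes. Generalized linear models (GLMs) cover many other outcome types, for which the extent of this conflict has not been determined. In this paper we determine it for every one-parameter exponential family. For bounded scores, the two requirements force the outcome to be independent of the group if and only if the family is binomial or its support $\mathcal Y$ satisfies $\sum_{y\in\mathcal Y}(1+|y|)^{-1}=\infty$. The impossibility therefore holds for all continuous and count GLMs, and fails for every non-binomial family with finitely many outcomes. For continuous and count outcomes, we also prove that equalized expected outcomes, equalized expected log-likelihoods, equalized odds and demographic parity are equivalent for calibrated scores. Finally, when only the predicted mean is calibrated, we show that the impossibility holds for two groups exactly when their outcome distributions have a strictly monotone likelihood ratio.

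## 1. Introduction

Risk scores are commonly held to two standards of fairness. A given score should mean the same thing in every group, and people with the same outcome should receive the same score on average. Kleinberg et al. (2017) proved that, for binary outcomes, both can hold only if the base rates are equal or prediction is perfect. This theorem explains why even a correct model can be unfair.

Many outcomes are not binary, including medical costs, insurance claim counts and ordered grades. Do et al. (2022) extended the second standard to GLMs under the name *equalized expected outcomes*, introduced a companion criterion based on log-likelihoods, and gave a convex method that trades fit against both. They observed that equalized expected outcomes is weaker than conditional independence. This leaves room for a correct GLM to be fair even when the groups differ, in which case no trade-off would be needed.

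**Table 1.** Results on the conflict between calibration and equalized expected outcomes.

| Result | Binary | Continuous | Count | Ordinal |
|---|---|---|---|---|
| Kleinberg et al. (2017) | exact | – | – | – |
| Elzayn & Goldin (2026) | exact | sufficient condition | sufficient condition | sufficient condition |
| This paper | exact | exact | exact | exact |

This paper decides when the trade-off is unavoidable, by:

- Classifying all one-parameter exponential families according to whether the impossibility theorem holds for bounded scores (Theorem 3.5);
- Proving that four fairness criteria coincide for calibrated continuous and count GLMs, even if the mean-based criteria are imposed on only part of the outcome range (Theorem 3.4);
- Giving a necessary and sufficient condition for the impossibility when no exponential family is assumed (Theorem 5.1).

The main technical step is a uniqueness theorem for Laplace transforms (Proposition 3.3). All proofs are in Appendix A.

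## 2. Related Work

We group earlier impossibility results by outcome type, and then discuss the underlying identification problem.

For binary outcomes, the basic results are due to Kleinberg et al. (2017) and Chouldechova (2017). Pleiss et al. (2017) showed that calibration can be reconciled with a single error constraint in place of two.

For general outcomes, a standard argument shows that $Y\perp A\mid S$ and $S\perp A\mid Y$ together imply $Y\perp A$ under a positivity condition (Reich & Vijaykumar, 2021; Barocas et al., 2023). Tang & Zhang (2022) showed that linear predictors fail equalized odds in linear non-Gaussian models. These results concern equality of entire conditional distributions, rather than equality of means.

The closest work is Elzayn & Goldin (2026). They derive an identity linking calibration and balance, and observe that for non-binary outcomes its key covariance can vanish through cancellation. They restore an impossibility result by assuming both that $\mathbb P(A=1\mid Y=y)$ is monotone and that $\mathbb E[S\mid Y=y]$ is 1-Lipschitz. Our Theorem 5.1 starts from a covariance identity of the same kind, removes the Lipschitz assumption on the predictor, and proves a converse. Our results for GLMs need neither assumption.

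In Bayesian terms, we ask whether a posterior mean determines the prior. For normal and Poisson observations this follows from the formulas of Tweedie and Robbins (Robbins, 1956). Other particular families have been treated separately (e.g., Papageorgiou & Wesołowski, 1997), and Diaconis & Ylvisaker (1979) treated linear posterior means. We know of no earlier result covering arbitrary families and arbitrary posterior means.

## 3. Problem Formulation

### 3.1. Notation and Problem Definition

We consider a nondegenerate exponential family on $\mathbb R$,
$$P_s(dy)=e^{sy-b(s)}\,h(dy),\qquad s\in\Theta,$$
where $\Theta$ is an open interval. Any fixed dispersion parameter is absorbed into $s$ and $h$. The mean function $\mu=b'$ is analytic and $\mu'>0$. We write $\mathcal Y$ for the support of $h$. The family is *binomial* if it is the family of binomial laws with a fixed number of trials, up to an affine change of $y$.

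The sensitive attribute $A$ takes each value in $\{0,\dots,K-1\}$ with positive probability, where $K\ge2$. A *score* is a random variable $\theta$ with values in $\Theta$, and its prediction is $\mu(\theta)$. In a canonical GLM, $\theta=\mathbf X\boldsymbol\beta$. We also allow scores that are nonlinear, randomized or dependent on $A$. A score is *bounded* if it takes values in a compact interval $I\subset\Theta$.

For a compactly supported finite signed measure $\sigma$, let
$$L_\sigma(z)=\int e^{sz}\,\sigma(ds),$$
and let $\|\sigma\|$ be its total variation. We call a set $E\subset\mathbb R$ *rich* if
$$\sum_{y\in E}\frac1{1+|y|}=\infty .$$
Every set with a finite accumulation point is rich, and so is every tail of the positive integers.

### 3.2. Fairness Criteria for GLMs

**Definition 3.1 (Calibration).** A score $\theta$ is *calibrated* if the conditional law of $Y$ given $(\theta,A)$ is $P_\theta$.

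For Bernoulli outcomes this is the usual calibration within groups. It holds for the natural parameter of any GLM that is correctly specified in each group, whatever the link.

Let $\Pi_k$ be the law of a bounded calibrated score in group $k$, and put $\nu_k=e^{-b}\Pi_k$. The outcome in group $k$ has density $L_{\nu_k}$ with respect to $h$. Bayes' rule gives
$$\mathbb E[\psi(\theta)\mid Y=y,A=k]=\frac{L_{\psi\nu_k}(y)}{L_{\nu_k}(y)}\tag{1}$$
for bounded measurable $\psi$. We always use this continuous version, so equality across groups almost surely is the same as equality on all of $\mathcal Y$. We write $m_k(y)$ for (1) when $\psi=\mu$.

**Definition 3.2 (Do et al., 2022).** A score has *equalized expected outcomes* if $\mathbb E[\mu(\theta)\mid Y=y,A=k]$ does not depend on $k$, for all $y\in\mathcal Y$. It has *equalized expected log-likelihoods* if the same holds for $\mathbb E[y\theta-b(\theta)\mid Y=y,A=k]$.

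### 3.3. Conditional Means Identify the Score Distribution

In the normal family, $m_k$ is a fixed multiple of $(\log L_{\nu_k})'$. In the Poisson family, $m_k(y)=L_{\nu_k}(y+1)/L_{\nu_k}(y)$. These are the classical formulas mentioned above, and each is a first-order equation for $L_{\nu_k}$.

In a general family the equation is, formally, $\mu(d/dy)L=m(y)L$. It has infinite order, and counting initial conditions says nothing about uniqueness. The following proposition supplies the uniqueness we need.

**Proposition 3.3.** *Let $\nu_0,\nu_1$ be nonzero finite positive measures on a compact interval $I$. Let $\psi_y$, $y\ge1$, be analytic on a fixed complex neighborhood of $I$. Suppose that they converge uniformly there, as $y\to\infty$, to a function $\psi$ that is real on $I$ and has $\psi'\neq0$ throughout $I$. If*
$$\frac{L_{\psi_y\nu_0}(y)}{L_{\nu_0}(y)}=\frac{L_{\psi_y\nu_1}(y)}{L_{\nu_1}(y)}\qquad\text{for all }y\ge1,$$
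*then $\nu_0$ and $\nu_1$ are proportional.*

When $\psi_y=\psi$, the hypothesis reads $(\psi\nu_0)*\nu_1=\nu_0*(\psi\nu_1)$, so the result is a relative of the convolution theorem of Titchmarsh (1926). The proof finds a sequence of large $y$ at which the equation behaves like one of first order. Selecting points where an entire function has controlled local growth is an idea from Wiman–Valiron theory (Hayman, 1974). Here the points must be real, and must work for a linear combination that itself changes with the point.

### 3.4. The Impossibility Theorem and Its Exceptions

**Theorem 3.4.** *Let $\theta$ be a calibrated score with values in a compact interval $I\subset\Theta$. Let $E\subset\mathcal Y$ be rich, and let $\psi$ be real-analytic near $I$ with $\psi'\ne0$ throughout $I$. The following are equivalent.*

1. *For each $y\in E$, $\mathbb E[\psi(\theta)\mid Y=y,A=k]$ does not depend on $k$.*
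2. *For each $y\in E$, $\mathbb E[y\theta-b(\theta)\mid Y=y,A=k]$ does not depend on $k$.*
3. *Equalized odds holds: $\theta\perp A\mid Y$.*
4. *Demographic parity holds: $\theta\perp A$.*
5. *The groups have the same outcome distribution: $Y\perp A$.*

Taking $\psi=\mu$ and $E=\mathcal Y$ shows that each criterion in Definition 3.2 is as strong as full independence. The freedom in $E$ and $\psi$ rules out two natural relaxations. First, it does not help to equalize only over a short interval of continuous outcomes, or only over large counts. Second, it does not help to shrink the correct score by a nonzero factor, or to pass it through another analytic link with nonvanishing derivative.

Our main theorem shows that richness is the exact condition, apart from the binomial families.

**Theorem 3.5.** *For a one-parameter exponential family, the following are equivalent.*

- *(a) Whenever a bounded calibrated score has equalized expected outcomes, $Y\perp A$.*
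- *(b) The support $\mathcal Y$ is rich, or the family is binomial.*

*If (b) fails, a counterexample to (a) exists with scores in any prescribed nondegenerate compact interval in $\Theta$. If in addition $\mathcal Y$ is finite, the counterexample can be chosen with $\mathbb E[Y\mid A=0]\neq\mathbb E[Y\mid A=1]$.*

**Table 2.** The classification for common families.

| Family | Support | Impossibility holds |
|---|---|---|
| Normal, gamma, inverse Gaussian, Tweedie compound Poisson | an interval | yes |
| Poisson, negative binomial, and their zero-truncated versions | a tail of the integers | yes |
| Bernoulli, binomial | $\{0,\dots,N\}$ | yes |
| Any other adjacent-category ordinal logit model | $\{0,\dots,N\}$ | no |

**Example 3.6.** Let $P_s(Y=y)=t^y/B(t)$ for $y=0,1,2$, where $t=e^s$ and $B(t)=1+t+t^2$. For $x\in\{3/5,4/5\}$, set
$$(c_0,\dots,c_4)=(3x+1,\;1,\;x,\;1,\;5x+2).$$
The matrices $(c_{i+j})_{0\le i,j\le2}$ and $(c_{i+j+1})_{0\le i,j\le1}$ are positive definite. By the truncated Stieltjes moment criterion, the $c_j$ are the moments of a finitely supported positive measure $\rho_x$ on $(0,\infty)$. Give $t$ a law proportional to $B^2\rho_x$, using one value of $x$ for each group. Then
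$$\mathbb P(Y=y\mid A)\propto c_y+c_{y+1}+c_{y+2},\qquad \mathbb E[\mu(\theta)\mid Y=y,A]=\frac{c_{y+1}+2c_{y+2}}{c_y+c_{y+1}+c_{y+2}}.$$
Both groups have expected predictions $(1/2,1,5/3)$. Their outcome distributions are $(22,13,33)/68$ and $(26,14,39)/79$, with different means $79/68$ and $92/79$.

## 4. The Cost of Fairness

The impossibility also limits predictors that are not calibrated. For a square-integrable predictor $f$, we measure disparity by
$$\mathcal D(f)=\mathbb E\big[(\mathbb E[f\mid Y,A]-\mathbb E[f\mid Y])^2\big].$$

**Corollary 4.1.** *Fix a family satisfying Theorem 3.5(b), a compact interval $I\subset\Theta$, the proportions of two groups, and $\delta>0$. There is $c>0$ with the following property. Suppose that $Y\mid\mathbf X,A\sim P_\theta$ with $\theta=\theta(\mathbf X,A)\in I$, and that the group means of $Y$ differ by at least $\delta$. Then every square-integrable, possibly randomized predictor $f$ based on $(\mathbf X,A)$ satisfies*
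$$\mathcal D(f)^{1/2}+\big(\mathbb E(Y-f)^2-\mathbb E(Y-\mu(\theta))^2\big)^{1/2}\ge c .$$
*For the normal and Poisson families one can take $c=c_0\delta$, with $c_0>0$ independent of $\delta$.*

Thus no penalty can make disparity and excess error both small. The constant does not depend on the dimension or distribution of the features.

## 5. Calibration in the Mean

We now drop the exponential family. Fix a joint law of $(Y,A)$ with $\mathbb E|Y|<\infty$, and put $\pi_k(y)=\mathbb P(A=k\mid Y=y)$. Consider integrable predictions $S$, jointly distributed with $(Y,A)$ in any way, such that
$$\mathbb E[Y\mid S,A]=S,\qquad \mathbb E[S\mid Y,A]=\mathbb E[S\mid Y].\tag{2}$$
We call the law of $(Y,A)$ *rigid* if (2) forces $S=Y$ almost surely.

**Theorem 5.1.**

- *(a) For two groups and any real outcome, the law is rigid if and only if $\pi_1$ is strictly monotone on a set of full probability.*
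- *(b) For any number of groups and finitely many outcomes, the law is rigid if and only if there are strictly increasing functions $\phi_k$ with $\sum_k\pi_k(y)\phi_k(y)=0$ at every outcome $y$.*

For a nondegenerate binary outcome, the condition in (a) says that the base rates differ, which recovers Kleinberg et al. (2017). Two normal outcome distributions with different means form a rigid law if and only if their variances are equal. Rigidity concerns all possible features, so its failure does not imply that (2) is attainable from a particular feature set.

## 6. Conclusions

We classified the GLMs in which calibration conflicts with equalized expected outcomes. For continuous and count outcomes the conflict is stronger than for binary ones, since the criterion forces the entire score distributions to agree. For finitely many outcomes in a one-parameter family, the conflict is specific to the binomial.

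Our classification assumes a bounded scalar score and a dispersion common to the groups, and it concerns the criteria before any discretization of the outcome. Outside the normal and Poisson families, the constant in Corollary 4.1 is not explicit. We leave open the classification for unbounded or vector-valued scores, and the extension of Theorem 5.1(b) to infinitely many outcomes.

## References

Bachoc, C., Serra, O., and Zémor, G. An analogue of Vosper's theorem for extension fields. *Math. Proc. Cambridge Philos. Soc.*, 2017.

Barocas, S., Hardt, M., and Narayanan, A. *Fairness and Machine Learning*. MIT Press, 2023.

Boas, R. P. *Entire Functions*. Academic Press, 1954.

Borwein, P. and Erdélyi, T. Generalizations of Müntz's theorem via a Remez-type inequality for Müntz spaces. *J. Amer. Math. Soc.*, 1997.

Chouldechova, A. Fair prediction with disparate impact. *Big Data*, 2017.

Diaconis, P. and Ylvisaker, D. Conjugate priors for exponential families. *Ann. Statist.*, 1979.

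Do, H., Putzel, P., Martin, A., Smyth, P., and Zhong, J. Fair generalized linear models with a convex penalty. *ICML*, 2022.

Elzayn, H. and Goldin, J. An accounting identity for algorithmic fairness. arXiv:2601.20217, 2026.

Hayman, W. K. The local growth of power series: a survey of the Wiman–Valiron method. *Canad. Math. Bull.*, 1974.

Kleinberg, J., Mullainathan, S., and Raghavan, M. Inherent trade-offs in the fair determination of risk scores. *ITCS*, 2017.

Papageorgiou, H. and Wesołowski, J. Posterior mean identifies the prior distribution in NB and related models. *Statist. Probab. Lett.*, 1997.

Pleiss, G., Raghavan, M., Wu, F., Kleinberg, J., and Weinberger, K. Q. On fairness and calibration. *NeurIPS*, 2017.

Reich, C. L. and Vijaykumar, S. A possibility in algorithmic fairness: Can calibration and equal error rates be reconciled? *FORC*, 2021.

Robbins, H. An empirical Bayes approach to statistics. *Proc. Third Berkeley Symposium*, 1956.

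Tang, Z. and Zhang, K. Attainability and optimality: The equalized odds fairness revisited. *CLeaR*, 2022.

Titchmarsh, E. C. The zeros of certain integral functions. *Proc. London Math. Soc.*, 1926.

## A. Proofs

### A.1. Proposition 3.3

We use two standard facts.

**(F1)** If $L_\sigma(y)=O(e^{cy})$ as $y\to+\infty$, then $\operatorname{supp}\sigma\subset(-\infty,c]$. Indeed, $\int_0^\infty L_\sigma(y)e^{-\zeta y}dy$ continues the Cauchy transform $\int(\zeta-s)^{-1}\sigma(ds)$ analytically to $\operatorname{Re}\zeta>c$, and Stieltjes inversion applies.

**(F2)** The zeros $z_j$ of a nonzero bounded analytic function $F$ on $\operatorname{Re}z>0$ satisfy $\sum_j\operatorname{Re}z_j/(1+|z_j|^2)<\infty$. If $F$ is also entire and $|F|\le1$ on this half-plane, then
$$\log|F(z)|=-a\operatorname{Re}z+\sum_j\log\left|\frac{z-z_j}{z+\bar z_j}\right|-\int\frac{\operatorname{Re}z}{|z-it|^2}\,v(t)\,dt,\tag{3}$$
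where $a\ge0$, $v\ge0$ and $\int v(t)(1+t^2)^{-1}dt<\infty$ (Boas, 1954, Chapter 6).

We first select points at which a Laplace transform varies slowly.

**Lemma A.1.** *Let $\sigma_1,\sigma_2$ be nonzero compactly supported signed measures whose supports have maximum $0$. There are $y_n\to\infty$ and $\eta_n\to0$ such that each $F\in\{L_{\sigma_1},L_{\sigma_2}\}$ satisfies $|F(y_n)|\ge e^{-\eta_ny_n}$ and, for $|z|\le y_n/2$,*
$$\frac{F(y_n+z)}{F(y_n)}=e^{u(z)}\prod_j\Big(1-\frac z{\zeta_j}\Big),\qquad |u(z)|\le\eta_n|z|,\qquad\sum_j\frac1{|\zeta_j|}\le\eta_n .\tag{4}$$
*Here $u$ and the $\zeta_j$ depend on $F$ and $n$.*

*Proof.* Scale the measures to have total variation one, so that (3) applies. All terms in (3) are nonpositive, so (F1) gives $a=0$.

Call a zero *central* if $|\arg z_j|\le\pi/4$. The central zeros satisfy $\sum1/|z_j|<\infty$. By dominated convergence,
$$\varepsilon(r)=\int\frac{v(t)\,dt}{(r+|t|)^2}+\sum_{\rm noncentral}\frac{\operatorname{Re}z_j}{(r+|z_j|)^2}+\sum_{\rm central}\frac1{r+|z_j|}\longrightarrow0\qquad(r\to\infty).$$
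Differentiating (3) gives
$$\frac{F'(z)}{F(z)}=\sum_j\Big(\frac1{z-z_j}-\frac1{z+\bar z_j}\Big)+\int\frac{v(t)\,dt}{(z-it)^2}.$$
Suppose $|\arg z|\le\pi/6$. Then $|z-w|\ge c(|z|+|w|)$, for an absolute constant $c>0$, whenever $w$ is imaginary, a noncentral zero, or some $-\bar z_j$. Hence
$$\Big|\frac{F'(z)}{F(z)}-\sum_{\rm central}\frac1{z-z_j}\Big|\le C\varepsilon(|z|).$$
The disc of radius $y/2$ about $y>0$ lies in this sector. If $F(y)\ne0$, integration gives the product in (4) at $y$, with $\zeta_j=z_j-y$ for the central zeros and $|u(z)|\le C\varepsilon(y/2)|z|$.

Put $R(y)=\sum_{\rm central}|z_j-y|^{-1}$. For every zero,
$$\log\left|\frac{y+\bar z_j}{y-z_j}\right|\le\min\Big\{\frac{2y\operatorname{Re}z_j}{|y-z_j|^2},\ \frac{2y}{|y-z_j|}\Big\}.$$
Using the first bound for noncentral zeros and the second for central ones, (3) yields
$$-\log|F(y)|\le Cy\,\varepsilon(y)+2yR(y).$$

It remains to make $R(y_n)\to0$ for both functions at once. Let $r_j$ list the moduli of the central zeros of both. It suffices to make $\sum_j|r_j-y_n|^{-1}\to0$. Let $N_i$ count the $r_j$ in $[2^{i-1},2^{i+2}]$. Since $\sum_iN_i2^{-i}<\infty$, we have $iN_i2^{-i}\to0$ along a subsequence.

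For $y\in[2^i,2^{i+1}]$, the remaining $r_j$ contribute at most $3\sum_j(r_j+y)^{-1}=o(1)$. Delete from $[2^i,2^{i+1}]$ the points within distance one of the $N_i$ counted values. For large $i$ in the subsequence, a set of measure at least $2^{i-1}$ remains. On that set, each counted term $|r_j-y|^{-1}$ has integral at most $2\log 2^{i+2}$. Their sum is therefore $O(iN_i2^{-i})$ at some point, which we take as $y_n$. ∎

The next lemma shows that slow variation reduces an analytic multiplier to one Taylor coefficient.

**Lemma A.2.** *Let $q\in\{0,1\}$, $y_n\to\infty$ and $\eta_n\to0$. Let $\sigma_n$ be signed measures on a fixed interval $[-\ell,0]$ with $\|\sigma_n\|\le e^{o(y_n)}$. Suppose that $L_{\sigma_n}(y_n+z)=z^qG_n(z)$, where $G_n$ is entire and*
$$G_n(0)=1,\qquad |G_n(z)|\le e^{\eta_n|z|}\quad(|z|\le y_n/4).$$
*If $\psi_n$ are analytic and uniformly bounded on a fixed complex neighborhood of $[-\ell,0]$, then $L_{\psi_n\sigma_n}(y_n)-\psi_n^{(q)}(0)\to0$.*

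*Proof.* Let $|\psi_n|\le M$ on the neighborhood, and let the neighborhood contain the disc $|s|\le2\rho$. The Taylor coefficients of $\psi_n$ at zero satisfy $|a_j|\le M(2\rho)^{-j}$. Fix $0<\gamma\le\rho/3$, take $n$ large enough that $\eta_n\le\gamma$, and set $J=\lfloor\gamma y_n/4\rfloor$.

Cauchy's estimate on the circle of radius $i/\gamma$ gives $|G_n^{(i)}(0)|\le(e\gamma)^i$ for $1\le i\le J$. The moment $\int s^je^{sy_n}\sigma_n(ds)$ is the $j$th derivative of $z^qG_n(z)$ at zero. It equals $0$ for $j<q$ and $1$ for $j=q$, and has modulus at most $j(e\gamma)^{j-q}$ for $q<j\le J$. Thus
$$\Big|\int\sum_{j<J}a_js^j\,e^{sy_n}\sigma_n(ds)-\psi_n^{(q)}(0)\Big|\le C\gamma,$$
where $C$ depends only on $M$ and $\rho$.

Treating $|s|\le\rho$ and $|s|>\rho$ separately gives
$$\Big|\psi_n(s)-\sum_{j<J}a_js^j\Big|\le3M(|s|/\rho)^J\qquad(-\ell\le s\le0).$$
Also $|s|^Je^{sy_n}\le(J/(ey_n))^J$ for $s\le0$. The remainder therefore contributes at most $3M\|\sigma_n\|e^{-J}$, which tends to zero. Let $n\to\infty$ and then $\gamma\to0$. ∎

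*Proof of Proposition 3.3.* Suppose that $\mathcal N=\operatorname{span}\{\nu_0,\nu_1\}$ has dimension two. Put $\nu=\nu_0+\nu_1$, and translate so that $\max\operatorname{supp}\nu=0$. By hypothesis there are numbers $m(y)$ such that
$$L_{\psi_y\sigma}(y)=m(y)L_\sigma(y)\qquad(\sigma\in\mathcal N,\ y\ge1).\tag{5}$$

**Step 1: every nonzero $\sigma\in\mathcal N$ has $\max\operatorname{supp}\sigma=0$.** Let $t=\max\operatorname{supp}\sigma$. Apply Lemma A.1 to $\nu$ and to $\sigma$ translated by $-t$. The ratios in (4) have modulus at most $e^{2\eta_n|z|}$. After dividing each measure by its transform at $y_n$, Lemma A.2 applies with $q=0$. By (5), it gives both $m(y_n)\to\psi(0)$ and $m(y_n)\to\psi(t)$. Since $\psi$ is injective on $I$, we get $t=0$.

**Step 2: the Wronskian does not decay exponentially.** Put $L=L_\nu$, $F=L_{\nu_1}$ and $W=LF'-FL'$. Then $W=L_\omega$, where $\omega=\nu*(s\nu_1)-\nu_1*(s\nu)$ is supported in $(-\infty,0]$. We claim that $0\in\operatorname{supp}\omega$.

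Otherwise $W(y)=O(e^{-2ay})$ for some $a>0$. Positivity of $\nu$ gives $L(y)\ge\nu([-a/2,0])e^{-ay/2}$, with a positive coefficient. Hence $(F/L)'=W/L^2=O(e^{-ay})$, and $F/L=c+O(e^{-ay})$ for some constant $c$. As $L$ is bounded on $[0,\infty)$, the transform of $\nu_1-c\nu$ is $O(e^{-ay})$. This measure is a nonzero element of $\mathcal N$, so (F1) contradicts Step 1.

**Step 3: a solution with a controlled simple zero.** Apply Lemma A.1 to $\nu$ and $\omega$, obtaining new sequences $y_n,\eta_n$. Define
$$\sigma_n=\frac{L(y_n)\nu_1-F(y_n)\nu}{W(y_n)}\in\mathcal N,\qquad H_n=L_{\sigma_n}.$$
Then $H_n(y_n)=0$, $H_n'(y_n)=1$ and $\|\sigma_n\|\le e^{o(y_n)}$. Write $\tilde L(z)=L(y_n+z)/L(y_n)$ and $\tilde W(z)=W(y_n+z)/W(y_n)$. Along every ray from the origin that avoids the zeros of $\tilde L$,
$$H_n(y_n+z)=\tilde L(z)\int_0^z\frac{\tilde W(\zeta)}{\tilde L(\zeta)^2}\,d\zeta .\tag{6}$$

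We need a lower bound on $\tilde L$. For $|w|\le1/2$ we have $|1-w|\ge e^{-2|w|}$, and for all $w\neq0$ we have $|1-w|\ge|\sin\arg w|$. So (4) gives $|\tilde L(re^{i\varphi})|\ge e^{-r\kappa(\varphi)}$ for $r\le y_n/2$, where
$$\kappa(\varphi)=\eta_n+\sum_j\frac2{|\zeta_j|}\Big(1+\log\frac1{|\sin(\varphi-\arg\zeta_j)|}\Big).$$
The mean of $\log(1/|\sin\varphi|)$ is $\log2$, so the mean of $\kappa$ is at most $5\eta_n$.

Let $G_n(z)=H_n(y_n+z)/z$, an entire function with $G_n(0)=1$. Combining (6) with $|\tilde L(z)|,|\tilde W(z)|\le e^{2\eta_n|z|}$ gives, for almost every $\varphi$,
$$\log^+|G_n(re^{i\varphi})|\le r\,(4\eta_n+2\kappa(\varphi)).$$
The right side has mean at most $14\eta_nr$. The function $\log^+|G_n|$ is subharmonic, and the Poisson kernel of the circle $r=2|z|$ is at most $3$ at $z$. Therefore
$$|G_n(z)|\le e^{84\eta_n|z|}\qquad(|z|\le y_n/4).$$

Lemma A.2 with $q=1$ now gives $L_{\psi_{y_n}\sigma_n}(y_n)\to\psi'(0)\ne0$. By (5), the same quantity equals $m(y_n)H_n(y_n)=0$. This is a contradiction. ∎

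### A.2. Theorem 3.4

First, a function $G(z)=L_\sigma(z)+zL_\tau(z)$ that vanishes on a rich set $E$ vanishes identically. This is clear if $E$ has a finite accumulation point. Otherwise, after a reflection if necessary, $E\cap(1,\infty)$ is rich. For large $C$, the function $e^{-Cz}G(z)/(1+z)$ is bounded on $\operatorname{Re}z>0$, and its zeros violate the summability condition in (F2).

Fix groups $k,l$. Under statement 1 or 2, cross-multiplying in (1) gives a function of this form that vanishes on $E$. The equality of the two ratios therefore holds for every real $y$, including values outside $\mathcal Y$. Apply Proposition 3.3 with $\psi_y=\psi$ for statement 1, and with $\psi_y(s)=s-b(s)/y$ for statement 2. It follows that $\nu_k$ and $\nu_l$ are proportional. Since $\Pi_k,\Pi_l$ are probability measures, they are equal, which is statement 4.

Statement 5 gives $L_{\nu_k}=L_{\nu_l}$ on $\mathcal Y$, and hence everywhere. By (F1), it also implies statement 4. Statement 3 implies statement 1. Finally, statement 4 and calibration give $(\theta,Y)\perp A$, which implies all the others. ∎

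### A.3. Theorem 3.5

If $\mathcal Y$ is rich, (a) follows from Theorem 3.4.

For the binomial family with $N$ trials, the probabilities $p_y=P_s(Y=y)$ satisfy $(N-y)\mu p_y=(y+1)(N-\mu)p_{y+1}$. Integrating against $\Pi_k$ gives
$$(N-y)\,m_k(y)\,\mathbb P(Y=y\mid A=k)=(y+1)\,(N-m_k(y+1))\,\mathbb P(Y=y+1\mid A=k).$$
Since $0<m_k<N$, the function $m_k$ determines the outcome distribution. This proves (b)$\Rightarrow$(a).

For the converse, fix a nondegenerate compact interval $I\subset\Theta$. It suffices to construct $\Pi_0$ and $\Pi_1$, since any further groups can use $\Pi_0$.

#### Finite support

Let $\mathcal Y=\{y_0<\dots<y_N\}$ and $p_i(s)=P_s(Y=y_i)$, which is defined for all real $s$. The space $V=\operatorname{span}\{p_0,\dots,p_N\}$ has dimension $N+1$ and contains $1$ and $\mu$. Put $V_1=\{v\in V:\mu v\in V\}$. The chain argument in the next lemma is familiar from linear versions of Vosper's theorem (Bachoc et al., 2017).

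**Lemma A.3.** *If $\dim V_1\ge N$, the family is binomial.*

*Proof.* Let $V_0=V$ and $V_{j+1}=\{v\in V_j:\mu v\in V_j\}$. For $j\ge1$, the space $V_{j+1}$ is the kernel of the map $V_j\to V_{j-1}/V_j$ induced by multiplication by $\mu$. By induction, each step lowers the dimension by at most one. So there is $g\ne0$ with $g,\mu g,\dots,\mu^Ng\in V$.

Put $B=e^b$ and $G=Bg$. The functions $G(\mu-y_0)^j$, $0\le j\le N$, lie in the span of the $e^{sy_i}$. As $s\to-\infty$, we have $G\sim ce^{\lambda s}$ for some $\lambda$, and $\mu-y_0\sim c'e^{(y_1-y_0)s}$, with $c,c'\neq0$. Hence $\lambda+j(y_1-y_0)\in\mathcal Y$ for $0\le j\le N$. Thus $\mathcal Y$ is an arithmetic progression, which we normalize to $\{0,\dots,N\}$.

In the variable $t=e^s$, the function $B$ is a polynomial of degree $N$ with positive coefficients, and $G$ is a polynomial of degree at most $N$. The rational function $\mu=tB'(t)/B(t)$ has a pole at every root of $B$. Since $G\mu^N$ is a polynomial, $G$ vanishes to order at least $N$ at each root. So $B$ has only one distinct root, and $B=c(t+a)^N$ with $a>0$. ∎

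Suppose now that the family is not binomial, so $\dim V_1\le N-1$. Fix an interior point $s_0$ of $I$ and put $\mu_0=\mu(s_0)$. For $\mathbf r\in\mathbb R^{N+1}$, consider the functions
$$1,\quad(\mu-r_0)p_0,\quad\dots,\quad(\mu-r_N)p_N.\tag{7}$$
At $\mathbf r=\mu_0\mathbf 1$ they are linearly independent: evaluate a relation at $s_0$, and then divide by $\mu-\mu_0$. Moreover, $\mu=\mu_0+\sum_i(\mu-\mu_0)p_i$. By continuity, there is a neighborhood $O$ of $\mu_0\mathbf 1$ in which (7) remains independent and any representation
$$\mu=c+\sum_ia_i(\mu-r_i)p_i\tag{8}$$
has all $a_i\ne0$.

Call $\mathbf r\in O$ *exceptional* if such a representation exists. In that case $v=\sum_ia_ip_i$ belongs to $V_1$. Writing $(\mu v)_i$ for the coordinates of $\mu v$ in the basis $(p_i)$, we obtain
$$r_i=\frac{(\mu v)_i-y_i+c}{a_i}.$$
The exceptional vectors thus lie in a smooth image of an open subset of $V_1\times\mathbb R$, which has dimension at most $N$. They form a null set in $\mathbb R^{N+1}$.

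Choose a compact interval $I_0\subset I$ around $s_0$ with $\mu(I_0)^{N+1}\subset O$. For positive continuous $f$ on $I_0$, put $r_i(f)=\int\mu p_if/\int p_if$. The derivative of $r_i$ in direction $g$ is $\int(\mu-r_i)p_ig/\int p_if$. The functions (7) are analytic, so they are independent on $I_0$, and the derivative of $\mathbf r(f)$ is onto $\mathbb R^{N+1}$. The image of $f\mapsto\mathbf r(f)$ is therefore open. Choose a probability density $f_0$ for which $\mathbf r(f_0)$ is not exceptional.

Let $g$ be the component of $\mu$ in $L^2(I_0)$ orthogonal to the corresponding functions (7). It is continuous and nonzero. For small $\epsilon>0$, the function $f_1=f_0+\epsilon g$ is a positive probability density with
$$\mathbf r(f_1)=\mathbf r(f_0),\qquad\int\mu f_1-\int\mu f_0=\epsilon\int g^2>0.$$
The score densities $f_0,f_1$ give equalized expected outcomes and different group means.

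#### Infinite support that is not rich

In this case $\mathcal Y$ is discrete and unbounded. Shift the outcome so that $0\notin\mathcal Y$. Choose $s_1<s_2<s_3<s_4$ in $I$, and let
$$\nu_0=\delta_{s_1}+\delta_{s_4}+\mathbf 1_{(s_2,s_3)}(s)\,ds,\qquad m=L_{\mu\nu_0}/L_{\nu_0}.$$
Write $e_y(s)=e^{sy}$. Let $M_+$ and $M_-$ be the closed spans in $L^1(s_2,s_3)$ of the $e_y$ with positive and negative $y\in\mathcal Y$, respectively. An empty span is $\{0\}$.

**Step 1: compactness.** We use two inequalities of Borwein & Erdélyi (1997). Let $1\le\lambda_1<\lambda_2<\cdots$ satisfy $\sum1/\lambda_i<\infty$, and let $0<\varrho<1$ and $\delta>0$. There is $C$ such that every $Q\in\operatorname{span}\{1,t^{\lambda_1},t^{\lambda_2},\dots\}$ satisfies
$$\sup_{[0,\varrho]}|Q|\le C\sup_E|Q|,\qquad\sup_{[0,\varrho]}|Q'|\le C\sup_{[0,1]}|Q|,$$
for every $E\subset[\varrho,1]$ of measure at least $\delta$.

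Let $\lambda$ be the least positive element of $\mathcal Y$, and substitute $t=e^{\lambda(s-s_3)}$. Take $\varrho$ close to one, and let $E$ be the set where $|Q|$ is at most twice its mean over $[\varrho,1]$. Apply the first inequality, and then the second after rescaling $[0,\varrho]$ to $[0,1]$. Since $Q(0)=0$, we obtain for each $c<s_3$
$$|u(s)|+|u'(s)|\le C_c\,e^{\lambda s}\|u\|_{L^1(s_2,s_3)}\qquad(s\le c),\tag{9}$$
for all finite combinations $u$ of the $e_y$ with $y>0$.

Elements of $M_+$ therefore extend continuously to $(-\infty,s_3)$. By Arzelà–Ascoli, restriction to any compact subinterval of this half-line is a compact operator. The symmetric statements hold for $M_-$ on $(s_2,\infty)$.

**Step 2: $M=M_+\oplus M_-$ is a closed proper subspace.** An element $u\in M_+\cap M_-$ extends to $\mathbb R$ and decays exponentially in both directions. Fix $0<\delta<(s_3-s_2)/2$. By Step 1 applied to $(0,\delta)$, neither system of exponentials is dense in $L^1(0,\delta)$. Choose nonzero bounded functions $\rho_\pm$ on $(0,\delta)$ that annihilate the respective systems. Then
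$$\int u(s+x)(\rho_+*\rho_-)(x)\,dx=0$$
for $s<s_3-2\delta$ and for $s>s_2$, hence for all $s$. The Fourier transform of $\rho_+*\rho_-$ is entire and nonzero, so $u=0$.

Next suppose $u_n\in M_+$ and $v_n\in M_-$ satisfy $\|u_n\|=1$ and $\|u_n+v_n\|\to0$. Along a subsequence, $u_n$ converges on the left half of $(s_2,s_3)$ and $v_n$ converges on the right half. Then $u_n$ converges to a unit vector of $M_+\cap M_-$, which is impossible. The sum is thus direct and closed. It is proper because restriction from $M$ to a compact subinterval of $(s_2,s_3)$ is compact.

**Step 3: an index argument.** Define $T:M\to L^1(s_2,s_3)$ by
$$Tu(s)=\int(\mu(s)-\mu(x))\,u(s+x-s_4)\,\nu_0(dx)\qquad(u\in M_+),$$
and by the same formula with $s_1$ in place of $s_4$ on $M_-$. Then $Te_y$ is a positive multiple of $(\mu-m(y))e_y$.

On $M_+$, the atom at $s_4$ contributes $(\mu-\mu(s_4))u$. The rest of $\nu_0$ involves $u$ only on a compact subinterval of $(-\infty,s_3)$, so it contributes a compact operator. Multiplication by $\mu-\mu(s_3)$ is also compact on $M_+$, being a norm limit of multiplications that vanish near $s_3$. The same reasoning applies to $M_-$.

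Hence $T$ is a compact perturbation of the isomorphism $J:M\to M$ that multiplies $M_+$ by $\mu(s_3)-\mu(s_4)$ and $M_-$ by $\mu(s_2)-\mu(s_1)$. In particular, $T$ has closed range and finite-dimensional kernel.

Suppose that $M\subset T(M)$, and put $M_1=T^{-1}(M)$. Then $T:M_1\to M$ is onto, so its Fredholm index is nonnegative. Its compact perturbation $J:M_1\to M$ has the same index and is injective, which forces $M_1=M$. It follows that $\mu e_y\in M$ for all $y\in\mathcal Y$, and so $\mu M\subset M$. Polynomials in the strictly increasing function $\mu$ are dense, so $M=L^1(s_2,s_3)$. This contradicts Step 2.

**Step 4: the counterexample.** By Hahn–Banach, some bounded $g$ on $(s_2,s_3)$ annihilates $T(M)$ but not $M$. Thus $\int ge_{y_*}\ne0$ for some $y_*\in\mathcal Y$. For small $\epsilon>0$, the measure $\nu_1=\nu_0+\epsilon g(s)\,ds$ is positive and satisfies $L_{\mu\nu_1}=mL_{\nu_1}$ on $\mathcal Y$.

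The ratio $L_{\nu_1}/L_{\nu_0}$ differs from $1$ at $y_*$. It tends to $1$ as $|y|\to\infty$, because the outer atoms dominate, so it is not constant on $\mathcal Y$. The score laws $\Pi_k\propto e^b\nu_k$ therefore give equalized expected outcomes and different outcome distributions. ∎

### A.4. Corollary 4.1

The map $f\mapsto\mathbb E[f\mid Y,A]-\mathbb E[f\mid Y]$ is an orthogonal projection in $L^2$, and the excess error equals $\mathbb E(f-\mu(\theta))^2$. By the triangle inequality, it suffices to bound $\mathcal D_*=\mathcal D(\mu(\theta))$ from below. With $w_k=\mathbb P(A=k)$,
$$\mathcal D_*=\mathbb E[\pi_0\pi_1(m_1-m_0)^2]=\int\frac{w_0w_1L_{\nu_0}L_{\nu_1}}{w_0L_{\nu_0}+w_1L_{\nu_1}}\,(m_1-m_0)^2\,dh .$$
By Fatou's lemma, this is weakly lower semicontinuous in $(\Pi_0,\Pi_1)$. The pairs of laws on $I$ with $|\int\mu\,d(\Pi_1-\Pi_0)|\ge\delta$ form a weakly compact set. Theorem 3.5 shows that $\mathcal D_*>0$ on this set, so it has a positive lower bound there.

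For the last assertion, let $p$ be the density or mass function of $Y$, and put $\tau(y)=\mathbb E[(Y-\mathbb EY)\mathbf 1\{Y>y\}]$. For the normal family with variance $v$, and for the Poisson family, (1) gives respectively
$$\pi_1'(y)=\frac{\pi_0\pi_1(m_1-m_0)}{v},\qquad\pi_1(y+1)-\pi_1(y)=\frac{\pi_0\pi_1(m_1-m_0)}{\pi_0m_0+\pi_1m_1},$$
with the right sides evaluated at $y$. The last denominator is at least $\min_I\mu>0$. Integration or summation by parts, followed by Cauchy–Schwarz, yields
$$w_0w_1\delta\le|\operatorname{Cov}(Y,\pi_1(Y))|\le C\,\mathcal D_*^{1/2}\Big(\int\tau^2/p\Big)^{1/2},$$
where the integral is a sum in the Poisson case.

In the normal case, $|\tau(y)|\le Ce^{-y^2/(2v)+C|y|}$ and $p(y)\ge C^{-1}e^{-y^2/(2v)-C|y|}$. In the Poisson case, $|\tau(y)|\le C^{y+1}/y!$ and $p(y)\ge C^{-y-1}/y!$. These constants depend only on the family and $I$, so the integral is uniformly bounded. ∎

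### A.5. Theorem 5.1

**Sufficiency.** Suppose that bounded functions $\phi_k$ are strictly increasing on a set of full probability, and that $\mathbb E[\phi_A(Y)\mid Y]=0$. This is the condition in (b). In (a), take $\phi_k=\pm(\pi_1-\mathbf 1\{k=1\})$ with the appropriate common sign.

Under (2), $\mathbb E[Y-S\mid Y,A]$ is a function of $Y$, so $\mathbb E[(Y-S)\phi_A(Y)]=0$. Let $Y'$ be a conditionally independent copy of $Y$ given $(S,A)$. Calibration gives
$$0=\mathbb E[(Y-S)\phi_A(Y)]=\tfrac12\,\mathbb E\big[(Y-Y')(\phi_A(Y)-\phi_A(Y'))\big].$$
Thus $Y=Y'$ almost surely. The conditional law of $Y$ is a point mass with mean $S$, so $Y=S$.

**Necessity in (a).** Let $P$ be the law of $Y$. Call a pair of probability measures $(\alpha,\beta)$ *admissible* if both have compact support and bounded density with respect to $P$, and $\max\operatorname{supp}\alpha<\min\operatorname{supp}\beta$. Put $\Delta(\alpha,\beta)=\int\pi_1\,d(\beta-\alpha)$.

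We first show that an admissible pair with $\Delta=0$ rules out rigidity. In this case $\kappa_k=\int\pi_k\,d\alpha=\int\pi_k\,d\beta$ for both groups. Whenever $\kappa_k>0$, define
$$\gamma_k(du,dv)=\frac{\epsilon\,\pi_k(u)\pi_k(v)}{\kappa_k\,(v-u)}\,\alpha(du)\beta(dv).$$
On $\{A=k\}$, assign to $(S,Y)$ the sum of the images of $\gamma_k$ under the two maps
$$(u,v)\mapsto\Big(\frac{u+v}2,\,u\Big),\qquad(u,v)\mapsto\Big(\frac{u+v}2,\,v\Big).\tag{10}$$
Its $Y$-marginal is at most $(\epsilon/d)\pi_k(\alpha+\beta)$, where $d$ is the distance between the supports. For small $\epsilon>0$ this is at most $\pi_kP$. Place the remaining mass of $\pi_kP$ on $S=Y$.

The symmetry in (10) gives calibration. Also
$$\mathbb E[Y-S\mid Y=y,A=k]=\frac\epsilon2\,\frac{d(\beta-\alpha)}{dP}(y),$$
which does not depend on $k$. So (2) holds, while $S\ne Y$ with positive probability.

For a rigid law, then, $\Delta$ never vanishes. Take two admissible pairs, labeled so that $\min\operatorname{supp}\beta\le\min\operatorname{supp}\beta'$. The line segments from $(\alpha,\beta)$ to $(\alpha,\beta')$ to $(\alpha',\beta')$ consist of admissible pairs. Hence $\Delta$ has constant sign, say positive.

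Let $G$ be the set of $y$ for which $(y,\pi_1(y))$ lies in the support of the law of $(Y,\pi_1(Y))$. It has full probability. For $y<y'$ in $G$, conditioning on shrinking neighborhoods of these two points gives admissible pairs, so $\pi_1(y)\le\pi_1(y')$.

Only countably many level sets of $\pi_1$ in $G$ contain more than one point. The restriction of $P$ to any of them is zero or a single atom, since two support points would give an admissible pair with $\Delta=0$. After deleting a null set, $\pi_1$ is strictly increasing.

**Necessity in (b).** Suppose that the subspace $\{(\phi_k):\sum_k\pi_k\phi_k=0\}$ misses the open convex cone of strictly increasing tuples. Separation gives a nonzero linear functional that vanishes on the subspace and is nonnegative on the closure of the cone. Its coefficients have the form
$$\rho_k(y)=r(y)\,\mathbb P(Y=y,A=k).$$
Testing it on constants and step functions gives $\sum_y\rho_k(y)=0$ and $\tau_k(u):=\sum_{y>u}\rho_k(y)\ge0$.

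For consecutive outcomes $u<v$ in the support of group $k$, place mass $2\epsilon\tau_k(u)/(v-u)$ on each of the two points in (10). Place the remaining mass on $S=Y$, which is possible for small $\epsilon>0$. This prediction is calibrated, and telescoping gives $\mathbb E[Y-S\mid Y=y,A=k]=\epsilon r(y)$. Since $r$ is not identically zero, the law is not rigid. ∎
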